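\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\mR}{\mathbb{R}}

\title{A Short Convergence Proof for a Multiplicative Iteration\\
for Nonnegative Quadratic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Least squares problems with nonnegative unknowns can be solved by repeatedly
rescaling each unknown. We give a short, self-contained proof that the
multiplicative iteration of Xiao and Chen decreases the objective function and
converges to the constrained minimizer from every positive starting point. The
idea is to tilt the objective function by a linear term. Near an accumulation
point, the tilted function still decreases along the iterates, and it bounds
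their squared distance to that point. This replaces the usual study of the set
of all accumulation points. The proof also applies when only some of the
coordinates are updated at each step.
\end{abstract}

\section{Introduction}

Intensities, concentrations and similar quantities cannot be negative, and
fitting them to data leads to the nonnegative least squares (NNLS) problem of
minimizing $\|Ax-b\|_2^2$ over $x\ge0$. With $Q=A^TA$ and $h=A^Tb$, this becomes
the nonnegative quadratic programming (NNQP) problem
\begin{equation}\label{eq:nnqp}
\min_x\ F(x)=\tfrac12x^TQx-x^Th\quad\text{s.t.}\quad x\ge0 .
\end{equation}
As in \cite{xich14}, the matrix $Q\in\mR^{n\times n}$ is symmetric positive
definite throughout, and $h\in\mR^n$ is arbitrary.

For nonnegative data, the image space reconstruction algorithm \cite{damu86}
treats \eqref{eq:nnqp} by the update
\[
x_i\leftarrow x_i\left[\frac{h_i}{(Qx)_i}\right].
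\]
Its convergence was studied by De Pierro \cite{depierro87} and Eggermont
\cite{eggermont90}, and Lee and Seung \cite{lese01} used the same update for
matrix factorization. Updates for data of both signs were given by Sha, Lin,
Saul and Lee \cite{shlisale07} and by Brand and Chen \cite{brch11}; see also
\cite{dibrbo13}. Xiao and Chen \cite{xich14} proposed
\begin{equation}\label{eq:update}
x_i\leftarrow x_i\left[\frac{2(Q^-x)_i+h_i^++\delta}{(|Q|x)_i+h_i^-+\delta}\right],
\qquad\delta>0,
\end{equation}
where $Q^\pm=\max(\pm Q,0)$ and $h^\pm=\max(\pm h,0)$ entrywise, and
$|Q|=Q^++Q^-$. Their main result \cite[Theorem 2.5]{xich14} is that this
iteration converges monotonically to the solution of \eqref{eq:nnqp}.

The proof in \cite{xich14} obtains monotonicity from an auxiliary function and
three lemmas. It then takes for granted that the limit of the objective values
is the minimum. The shortest established way that we know to supply this step is
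the scheme used by Lange and Carson \cite{laca84} for the EM algorithm. There one
shows that
\begin{enumerate}\itemsep0pt
\item[(i)] the differences of successive iterates tend to zero;
\item[(ii)] every accumulation point is a fixed point;
\item[(iii)] there are finitely many fixed points, at most one for each support;
\item[(iv)] the accumulation points form a connected set (Ostrowski's theorem
\cite{ostrowski73}).
\end{enumerate}
Hence the iterates converge, and a sign argument shows that the limit is
optimal. Another route is through Kurdyka--{\L}ojasiewicz inequalities, as in the
recent work of H.~Chen and So \cite{chso26} on a different multiplicative method.

In this paper we prove the whole theorem without an auxiliary function and
without any of (i)--(iv). Those four steps are replaced by the two inequalities
in the proof of Lemma~\ref{lem:conv}, which is our contribution. The only
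compactness fact needed is that a bounded sequence has an accumulation point.
The other two ingredients are known, and we prove them in full. The estimate in
Lemma~\ref{lem:descent} is the diagonal bound of \cite{lese01,xich14}, applied
directly to the step, and the final sign argument is the classical one of
\cite{laca84}. Trapping iterates near a point is also a familiar device, as in
the capture theorem \cite{bertsekas99}. The closest relative of
Lemma~\ref{lem:conv} known to us is the theorem of Aharoni and Censor
\cite{ahce89} that block-iterative projections for a consistent feasibility
problem converge however their weights vary. None of these results is used below.

Section~\ref{sec:alg} contains the complete proof. Section~\ref{sec:app} applies
it to partial updates, and Section~\ref{sec:sum} is a summary.

\section{The Iteration and Its Convergence Analysis}\label{sec:alg}

Write $g(x)=Qx-h$ for the gradient of $F$, and put $\|v\|_Q^2=v^TQv$. Expanding
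the quadratic gives, for all $x,y\in\mR^n$,
\begin{equation}\label{eq:taylor}
F(y)-F(x)=g(x)^T(y-x)+\tfrac12\|y-x\|_Q^2 .
\end{equation}

\subsection{Multiplicative Iteration}

For $x\ge0$, the numerator and the denominator in \eqref{eq:update} are both at
least $\delta$. A positive starting vector $x^0$ therefore produces positive
iterates $x^k$. The denominator minus the numerator is $g_i(x)$, so the iteration
reads
\begin{equation}\label{eq:ratio}
x_i^{k+1}=x_i^k\left[1-\frac{g_i(x^k)}{a_i(x^k)}\right],
\qquad a_i(x)=(|Q|x)_i+h_i^-+\delta .
\end{equation}

\subsection{Fixed Points}\label{sec:fixed}

Suppose that $z\ge0$ satisfies the Karush--Kuhn--Tucker conditions
\begin{equation}\label{eq:kkt}
g_i(z)\ge0\quad\text{and}\quad z_i\,g_i(z)=0\qquad\text{for all }i .
\end{equation}
Then $z$ is a fixed point of \eqref{eq:ratio}. It is also the unique solution of
\eqref{eq:nnqp}, because \eqref{eq:taylor} gives
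$F(y)-F(z)=g(z)^Ty+\frac12\|y-z\|_Q^2>0$ for every $y\ge0$ other than $z$.

Not every fixed point is optimal. For $Q=I$ and $h=(1,-1)^T$ the origin is
fixed, while the solution is $(1,0)^T$, where the gradient is nonzero. Thus the
stationary point in \cite[Theorem 2.5]{xich14} has to be understood as the limit
of the iterates from a positive start.

\subsection{Convergence Analysis}

We first bound the decrease of $F$ in one step.

\begin{lem}[Descent]\label{lem:descent}
If $x^0>0$, the iterates of \eqref{eq:update} satisfy
\begin{equation}\label{eq:descent}
F(x^k)-F(x^{k+1})\ \ge\ \frac12\sum_i|g_i(x^k)|\,|x_i^{k+1}-x_i^k|
\qquad\text{for all }k .
\end{equation}
\end{lem}

\begin{proof}
Evaluate $g$ and $a$ at $x=x^k$, and put $r_i=g_i/a_i$. The step $d=x^{k+1}-x^k$
has $d_i=-x_ir_i$, so $-g_id_i=a_ix_ir_i^2\ge0$. Since $|Q|$ is symmetric and
$(|Q|x)_i\le a_i$,
\[
\|d\|_Q^2\le\sum_{i,j}|Q_{ij}|\,x_ix_j\,\frac{r_i^2+r_j^2}{2}
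=\sum_i(|Q|x)_i\,x_ir_i^2\le-g^Td .
\]
By \eqref{eq:taylor}, $F(x)-F(x+d)\ge-\frac12g^Td=\frac12\sum_i|g_id_i|$.
\end{proof}

The right side of \eqref{eq:descent} has no cancellation between coordinates.
This leaves room to add a linear term to $F$ and keep the descent locally.

\begin{lem}[Tilting]\label{lem:conv}
Every sequence $\{x^k\}$ in $\mR^n$ that satisfies \eqref{eq:descent} converges.
\end{lem}

\begin{proof}
The values $F(x^k)$ do not increase, and the sublevel sets of $F$ are bounded.
So the sequence has an accumulation point $z$, and $F(x^k)\ge F(z)$ for all $k$.
Define
\[
E_k=4\bigl(F(x^k)-F(z)\bigr)-g(z)^T(x^k-z).
\]
From \eqref{eq:taylor} and \eqref{eq:descent}, respectively,
\begin{align}
E_k&=3\bigl(F(x^k)-F(z)\bigr)+\tfrac12\|x^k-z\|_Q^2\ \ge\ \tfrac12\|x^k-z\|_Q^2,
\label{eq:lower}\\
E_{k+1}-E_k&\le\sum_i\bigl(|g_i(z)|-2|g_i(x^k)|\bigr)\,|x_i^{k+1}-x_i^k| .
\label{eq:step}
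\end{align}
For $x$ near $z$ we have $|g_i(z)|\le2|g_i(x)|$ for every $i$: trivially if
$g_i(z)=0$, and by continuity otherwise. Hence, by \eqref{eq:lower} and
\eqref{eq:step}, there is an $\varepsilon>0$ such that $E_k<\varepsilon$ implies
$E_{k+1}\le E_k$. A subsequence of $\{E_k\}$ tends to $0$, so $E_k$ falls below
$\varepsilon$, never increases afterwards, and tends to $0$. By
\eqref{eq:lower}, $x^k\to z$.
\end{proof}

It remains to identify the limit.

\begin{thm}[Monotone Convergence]\label{thm:main}
Let $Q$ be symmetric positive definite, $h\in\mR^n$, $\delta>0$ and $x^0>0$. The
iterates of \eqref{eq:update} converge to the unique solution $x^*$ of
\eqref{eq:nnqp}, which is a fixed point of the iteration. The values $F(x^k)$
decrease to $F(x^*)$, and $F(x^{k+1})<F(x^k)$ unless $x^k=x^*$.
\end{thm}

\begin{proof}
By the two lemmas, $x^k$ converges to some $z\ge0$ and $F(x^k)$ decreases to
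$F(z)$. By \eqref{eq:ratio},
\[
\frac{x_i^{k+1}}{x_i^k}\longrightarrow1-\frac{g_i(z)}{a_i(z)},
\qquad\text{where }a_i(z)\ge\delta .
\]
If $g_i(z)<0$, the positive sequence $x_i^k$ eventually grows geometrically,
which is impossible. If $g_i(z)>0$, it eventually decays geometrically, so
$z_i=0$. Thus $z$ satisfies \eqref{eq:kkt}, and by Section~\ref{sec:fixed} it is
a fixed point and the unique solution $x^*$. Finally, the right side of
\eqref{eq:descent} equals $\frac12\sum_ix_i^kg_i(x^k)^2/a_i(x^k)$. This is
positive unless $g(x^k)=0$, in which case $x^k$ satisfies \eqref{eq:kkt} and
equals $x^*$.
\end{proof}

\section{Application to Partial Updates}\label{sec:app}

On a large problem one may prefer to update only a block of coordinates at a
time. If a coordinate can wait arbitrarily long for its turn, step (ii) of the
classical scheme no longer follows directly from descent. The proof above does
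not use that step, and it carries over.

\begin{cor}
Let $Q,h,\delta,x^0$ be as in Theorem~\ref{thm:main}. At step $k$, apply
\eqref{eq:update} to the coordinates in a set $I_k\subseteq\{1,\dots,n\}$ and
keep the others. If every index lies in infinitely many $I_k$, then $F(x^k)$ is
nonincreasing and $x^k\to x^*$.
\end{cor}

\begin{proof}
In the proof of Lemma~\ref{lem:descent}, put $r_i=0$ for $i\notin I_k$. The
identities $d_i=-x_ir_i$ and $-g_id_i=a_ix_ir_i^2$ remain true, so
\eqref{eq:descent} holds, and $x^k\to z\ge0$ by Lemma~\ref{lem:conv}. Coordinate
$i$ is multiplied infinitely often by factors tending to $1-g_i(z)/a_i(z)$, and is
otherwise unchanged. This gives \eqref{eq:kkt} as in the proof of
Theorem~\ref{thm:main}.
\end{proof}

\section{Summary}\label{sec:sum}

We have proved the monotone convergence theorem of Xiao and Chen for every
positive definite $Q$, every $h$, every $\delta>0$ and every positive starting
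point. The solution may lie on the boundary, and strict complementarity is not
required. The inequality $2|r_ir_j|\le r_i^2+r_j^2$ gives descent, a linear tilt
of $F$ turns descent into convergence of the iterates, and the ratio test shows
that the limit is optimal.

\end{document}
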